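# StarCount: The Exact Threshold for Hub Selection with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node of a $d$-dimensional Gaussian graphical model is a hub if it has at least $k$ neighbours. We determine how strong the edges of a hub must be for it to be selected from $n$ samples with false discovery rate (FDR) control. Let $k=d^{\kappa}$, and suppose that the hub has $k-1+d^{\delta}$ edges of partial correlation at least $\sqrt{2r\log d/n}$, where $0\le\kappa<1/2$ and $0<\delta<1/2$. There is a critical value $r^*(\kappa,\delta)$, given by an obstacle problem for subharmonic functions in the complex plane. Below it, no procedure has nontrivial minimax performance. Above it, one procedure, the StarCount filter, finds all such hubs. The same procedure controls the FDR in finite samples under every nonsingular Gaussian law. Its power guarantee allows degrees that are almost linear in $n$, where individual edges cannot be estimated at the parametric rate. The detection boundary of Ingster, Donoho and Jin and the exact support recovery boundary are two limiting cases of $r^*$. Between them, neither identifying edges nor counting threshold exceedances is optimal.

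## 1. Introduction

Let $X\sim N(0,\Theta^{-1})$ be a random vector in $\mathbb R^d$, and join nodes $j\ne i$ when $\Theta_{ji}\neq0$. In gene, brain and social networks, the highly connected nodes often matter more than any particular edge. Zhang and Lu [1] posed their discovery from $n$ independent copies of $X$ as the multiple testing problem
$$H_{0j}:\deg(j)<k\quad\text{against}\quad H_{1j}:\deg(j)\ge k,\qquad j=1,\dots,d .$$

Their StarTrek filter selects a node when $k$ of its edges are individually significant. They prove that it controls the FDR asymptotically under several conditions. The degrees must be $o(\sqrt n)$, the spectrum must be bounded, and the dependence between non-hubs must be limited. There must also be enough hubs whose edges exceed $c\sqrt{\log d/n}$, for an unspecified constant $c$. This leaves two questions. Which hubs can be discovered at all? Which assumptions does their discovery need?

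This paper answers both questions when the degree exceeds $k$ by a polynomial margin. Write $m=k-1+\Delta$ with $k=d^{\kappa+o(1)}$ and $\Delta=d^{\delta+o(1)}$. The *strong hubs* are
$$\mathcal B(r)=\Big\{j:\ \frac{|\Theta_{ji}|}{\sqrt{\Theta_{jj}\Theta_{ii}}}\ge\sqrt{\frac{2r\log d}{n}}\ \text{ for at least } m \text{ nodes } i\ne j\Big\}.$$
Their remaining edges are unrestricted. We identify a constant $r^*(\kappa,\delta)$ and construct a filter with the following properties.

1. The filter controls the FDR for every $n$, $d$ and positive definite $\Theta$ (Theorem 5.1).
2. If $r>r^*$, it selects all of $\mathcal B(r)$ with probability tending to one. This requires a bounded spectrum and a maximal degree $s$ with $s^2(\log d)^8=o(n\Delta)$ (Theorem 5.2).
3. If $r<r^*$, no procedure succeeds. This remains true when FDR control is demanded only over the restricted class in item 2, and when hubs are numerous (Theorem 5.3).

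Thus validity over all Gaussian laws costs nothing in the threshold. Nor is the $\sqrt n$ sparsity barrier of edge inference a barrier to degree inference: if $\Delta\asymp s$, then $s$ may be $n/(\log d)^9$.

The threshold itself is new. The table compares it with related thresholds for $m=2k$ and $\kappa>0$. The other rows refer to independent Gaussian edge statistics.

| Task | Critical value of $r$ |
|---|---|
| Find $k$ individually significant edges, as in [1] | $1$ |
| Recover almost all edges [12] | $1-\kappa$ |
| Count excess exceedances of a threshold [8] | $1-2\kappa$ |
| **Select the hub optimally** | $r^*(\kappa,\kappa)<1-2\kappa$, asymptotic to $\frac2\pi(1-2\kappa)$ as $\kappa\uparrow\frac12$ |
| Detect that the node has some edge [6, 7] | $r^*(0,\kappa)<r^*(\kappa,\kappa)$ |

The complex plane enters for the following reason. For a statistic $\sum_if(Z_i)$ with $Z_i\sim N(\mu_i,1)$, the mean $g(\mu)=\mathbb Ef(\mu+\xi)$ is an entire function of $\mu$. Small variance limits the growth of $g'$ off the real axis. Counting each strong edge once forces $g'$ to be small on two real rays. Both conditions are upper bounds on the subharmonic function $\log|g'|$.

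Three further difficulties arise. First, finite-sample validity leads us to condition on all the other nodes. The $d-1$ edge statistics of a node then have rank at most $n$ and are far from independent. We show that the effect of this dependence on their histogram can be absorbed by a signed mixture of small means. Second, beyond degree $\sqrt n$ some edge statistics may be badly biased. We show that only $o(\Delta)$ of them are. Third, when $\Delta\ll\sqrt k$, product priors cannot separate the two hypotheses, so the lower bound needs priors with fixed counts.

### 1.1. Related work

Tests and confidence bounds for the maximal degree were developed in [2, 3], with optimality up to constant factors. The framework of [1] was extended to other graph features in [4]. Hub screening without estimating the graph is studied in [5]. None of these works gives an exact threshold for the problem above.

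The closest optimality results concern sparsity testing. Carpentier and Verzelen found its separation rates in the Gaussian sequence model [10] and in regression [11], up to constants or logarithmic factors. Meinshausen and Rice [8] gave a lower confidence bound for the number of signals that is consistent when $r>1-2\kappa$. Cai, Jin and Low [9] reached the detection boundary when all signals have one common strength. Our lower bound shows that this is impossible for unequal strengths.

Several ingredients are borrowed.

- Minimizing a functional over the mixtures that fit the data goes back to Donoho [13]. It was used to count effects in [14].
- The duality between linear statistics and least favourable priors appears in [15, 16, 17]. In [17] it is combined with complex analysis.
- Our edge statistics are debiased estimators in the sense of [18, 19]. That most of their coordinates can remain nearly unbiased beyond sparsity $\sqrt n$ was observed in [20].
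- Exact tests that condition on the other nodes appear in [21], and calibration by maximizing over the null in [22].

### 1.2. Outline

Section 2 defines the filter. Section 3 defines $r^*$ and states the results for Gaussian vectors. Sections 4 and 5 treat multitask regression and graphical models. All proofs are in the appendices.

### 1.3. Notations

Throughout, $L=\log d$, $T=\sqrt{2L}$, $b=\exp(L^{3/4})$ and $\nu=\min(\kappa,\delta)$. The letter $\xi$ denotes a standard Gaussian variable or vector, and $\phi$ is the standard normal density. We write $z=x+\mathrm iy$. The symbol $\|\cdot\|$ is the Euclidean, operator or total variation norm, according to its argument. Constants $c,C>0$ do not depend on $d$ and may change between lines. We write $A\lesssim B$ for $A\le d^{o(1)}B$.

For a selected set $\hat S$, the FDR is the expected proportion of non-hubs in $\hat S$. The FNR is the expected proportion of $\mathcal B(r)$ outside $\hat S$. In both, $0/0=0$.

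## 2. Methodology

All asymptotic statements are made under the following scaling.

**Assumption 2.1.** The exponents $\kappa\in[0,1/2)$ and $\delta\in(0,1/2)$ and the level $q\in(0,1)$ are fixed. As $d\to\infty$, the integers $k,\Delta,m,s,n$ satisfy
$$2\le k=d^{\kappa+o(1)},\quad \Delta=d^{\delta+o(1)},\quad m=k-1+\Delta,\quad 3m\le s,\quad s^2L^8=o(n\Delta).$$

In particular, $sL^8=o(n)$.

### 2.1. A lower bound for the number of signals

For $t\ge0$, put
$$Q_\mu(t)=\mathbb P(|\mu+\xi|>t)-\mathbb P(|\xi|>t),\qquad K_\mu(t)=\phi(t-\mu)+\phi(t+\mu),\qquad w_0(t)=d\phi(t)+1 .$$
For a finite measure $\pi$, let $N_\pi=\int Q_\mu\,\pi(d\mu)$ and $\Lambda_\pi=\int K_\mu\,\pi(d\mu)$. For a vector $Z$ with at most $d$ coordinates, let
$$\hat N(t)=\sum_i\big\{1(|Z_i|>t)-\mathbb P(|\xi|>t)\big\}.$$

Consider a nonnegative measure $\pi$ on $[0,\infty)$ with $\|\pi\|\le d$, and a signed measure $\omega$ on $[0,1]$ with $\|\omega\|\le bd$. The pair $(\pi,\omega)$ *fits* if
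$$\int_0^L\frac{\{\hat N(t)-N_{\pi+\omega}(t)\}^2}{\Lambda_\pi(t)+w_0(t)}\,dt\le b^2. \tag{2.1}$$
Define $\hat D(Z)$ as the infimum of $\|\pi\|$ over the pairs that fit, and as $0$ if there are none. This is a convex program. The measure $\pi$ describes the signals, and $\omega$ absorbs small biases and dependence.

### 2.2. StarCount filter

We first describe a test of $\|\beta\|_0<k$ in the linear model $Y=\mathbf X\beta+\sigma\xi$, where $\mathbf X$ has $n$ rows and at most $d$ columns. Split the rows into $(\mathbf X',Y')$, of size $n_0=\lfloor n/L\rfloor$, and $(\mathbf X'',Y'')$, of size $n_1=n-n_0$.

Call the design *regular* if there are unit vectors $\mathbf u_i\in\mathbb R^{n_1}$, forming a matrix $\mathbf U$, for which the following conditions hold. Here $F,S$ range over index sets of size at most $2s$, and $\mathbf E$ is $\mathbf U^\top\mathbf X''$ with its diagonal set to zero.

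- **(D1)** $\|\mathbf X'\gamma\|^2\ge nL^{-2}\|\gamma\|^2$ whenever $\|\gamma\|_0\le2s$.
- **(D2)** $\|\mathbf U_F\|^2\le L$.
- **(D3)** $\|\mathbf E_{F,S}\|\le L\sqrt s$.
- **(D4)** $\mathbf u_i^\top\mathbf X''_i\ge(1-1/L)\min\{\|\mathbf X''_i-\mathbf X''\gamma\|:\|\gamma\|_0\le2s,\ \gamma_i=0\}$ for every $i$.

For a regular design, fix such a $\mathbf U$ as a measurable function of $\mathbf X$. Put
$$\hat\sigma^2=\min_{\|\gamma\|_0\le s}\frac{\|Y'-\mathbf X'\gamma\|^2}{n_0},\qquad \hat\beta\in\mathop{\rm argmin}_{\|\gamma\|_0\le s}\big\{\|Y'-\mathbf X'\gamma\|^2+\hat\sigma^2L^3\|\gamma\|_0\big\},$$
$$Z_i=\frac{1+L^{-2}}{\hat\sigma}\Big\{\mathbf u_i^\top(Y''-\mathbf X''\hat\beta)+(\mathbf u_i^\top\mathbf X''_i)\hat\beta_i\Big\}.$$
The test and its exact size given the design are
$$\chi(\mathbf X,Y)=1\big\{\hat D(Z)>(k-1)(1+sL^8/n)\big\},\qquad \bar\alpha(\mathbf X)=\sup_{\|\beta\|_0<k,\ \sigma>0}\mathbb P_\xi\big\{\chi(\mathbf X,\mathbf X\beta+\sigma\xi)=1\big\}.$$
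We set $\chi=0$ if the design is not regular or if any quantity above is undefined.

**Algorithm 1 (StarCount filter).** The input is the data, $k$, $s$ and $q$.

1. For each node $j$, let $Y$ be column $j$ of the data and let $\mathbf X$ consist of the other columns.
2. Select $j$ if $\chi(\mathbf X,Y)=1$ and $\bar\alpha(\mathbf X)\le q/d$.

The filter does not use $r$ or $\Delta$. The input $s$ affects only its power.

## 3. An obstacle problem for counting Gaussian means

For $a>0$, let
$$\psi_a(x)=\min\Big\{x^2-\frac12,\ \ -\frac\nu2,\ \ (a-|x|)_+^2-\frac\kappa2\Big\}.$$
The three terms account for the noise from absent, weak and strong edges. Call $a$ *admissible* if there is a subharmonic function $v$ on $\mathbb C$ such that

- **(O1)** $v(x+\mathrm iy)\le y^2+\psi_a(x)$ for all $x,y$;
- **(O2)** $v(x)\le-\kappa$ for all real $x$ with $|x|\ge a$;
- **(O3)** $v(x_0)>-\delta$ for some $x_0\in[-a,a]$.

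These conditions weaken as $a$ increases. The function $-3\delta/4-\mathrm{Re}(z-1)^2$ satisfies them for large $a$. Define
$$a^*=\inf\{a:\ a\text{ is admissible}\},\qquad r^*(\kappa,\delta)=(a^*)^2 .$$

**Proposition 3.1 (Values of the threshold).**

(a) We have $r^*(0,\delta)=(1-\sqrt\delta)^2$ for $\delta\le1/4$, and $r^*(0,\delta)=1/2-\delta$ for $\delta\ge1/4$.

(b) If $\delta\le\kappa$, then $a^*<\sqrt{1-2\delta}+\sqrt{\kappa-\delta}$. If $2\delta\le\kappa$, then $a^*\ge\sqrt{1-2\delta}+\sqrt{\kappa-2\delta}$. Hence $r^*(\kappa,\delta)\to(1+\sqrt\kappa)^2$ as $\delta\downarrow0$.

(c) For $\kappa>0$, we have $r^*(\kappa,\kappa)>r^*(0,\kappa)$ and $r^*(\kappa,\kappa)\ge\frac2\pi(1-2\kappa)$. Moreover, $r^*(\kappa,\kappa)/(1-2\kappa)\to2/\pi$ as $\kappa\uparrow1/2$.

Part (a) is the detection boundary of [6, 7]. The limit in (b) is the exact recovery boundary [12]. The upper bound in (b) is what counting excess exceedances achieves, so that method is strictly suboptimal for all $0<\delta\le\kappa$.

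The next theorem tolerates bias and restricts only small principal submatrices of the correlation matrix. The full matrix may be singular.

**Theorem 3.2 (Counting above the threshold).** Fix $r>r^*$. Let $Z$ be a Gaussian vector with at most $d$ coordinates and mean $\mu$. Suppose that

- its variances lie in $[1+L^{-2},1+3L^{-2}]$;
- its correlation matrix satisfies $\|R_{FF}\|\le L$ whenever $|F|\le2s$;
- the set $I=\{i:|\mu_i|>1/4\}$ has at most $2s$ elements.

For all large $d$, uniformly over such $Z$, the following hold with probability at least $1-d^{-4}$.

(i) $\hat D(Z)\le|I|$.

(ii) If $|\mu_i|\ge\sqrt{2rL}$ for at least $k+3\Delta/4$ indices, then $\hat D(Z)\ge k+\min(k,\Delta)/3$.

**Theorem 3.3 (Indistinguishability below the threshold).** Fix $0<a<a^*$, and let $d/2\le d'\le d$. For large $d$ there are priors $\Pi_0,\Pi_1$ on $[-L,L]^{d'}$, invariant under permutations and sign changes, with the following properties.

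- Under $\Pi_0$, $\|\mu\|_0<k$.
- Under $\Pi_1$, $\|\mu\|_0\le3m$, and $|\mu_i|\ge aT$ for at least $m$ indices.
- The total variation distance between the two laws of $\mu+\xi$ tends to zero.

Both theorems are proved in Appendix B, and Proposition 3.1 in Appendix C.

## 4. Selecting hub responses in multitask regression

Consider at most $d$ responses $Y^{(j)}=\mathbf X\beta^{(j)}+\sigma_j\xi^{(j)}$ with a common fixed design. The noise vectors may depend on each other. Response $j$ is a hub if $\|\beta^{(j)}\|_0\ge k$. We apply step 2 of Algorithm 1 to each $Y^{(j)}$.

**Theorem 4.1 (FDR control).** For every design and all parameters, the probability of selecting any non-hub is at most $q$. In particular, $\mathrm{FDR}\le q$.

This is immediate from the calibration. The substance lies in the next result, which shows that the calibration does not prevent discoveries.

**Theorem 4.2 (Power).** Fix $r>r^*$. For all large $d$ and every regular design, the following hold.

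(i) $\bar\alpha(\mathbf X)\le d^{-3}$.

(ii) Suppose that $\|\beta^{(j)}\|_0\le s$ and that $|\mathbf u_i^\top\mathbf X_i''\,\beta_i^{(j)}|\ge\sigma_j\sqrt{2rL}$ for at least $m$ indices $i$. Then $j$ is selected with probability at least $1-d^{-3}$.

## 5. Selecting hub nodes in Gaussian graphical models

**Theorem 5.1 (FDR control).** For every $n,d,k,s$ and every positive definite $\Theta$, the StarCount filter selects a non-hub with probability at most $q$. In particular, $\mathrm{FDR}\le q$.

Fix $M>1$. Let $\mathcal U(s,M)$ be the set of precision matrices with eigenvalues in $[1/M,M]$ and maximal degree at most $s$.

**Theorem 5.2 (Power).** Under Assumption 2.1, if $r>r^*(\kappa,\delta)$, then the output $\hat S$ of the StarCount filter satisfies
$$\inf_{\Theta\in\mathcal U(s,M)}\mathbb P_\Theta\{\mathcal B(r)\subseteq\hat S\}\longrightarrow1 .$$

**Theorem 5.3 (Lower bound).** Under Assumption 2.1, let $0<r<r^*(\kappa,\delta)$.

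(i) Every selection procedure satisfies
$$\sup_{\mathcal U(s,M)}\mathrm{FDR}+\sup_{\mathcal U(s,M)}\mathrm{FNR}\ge1-o(1).$$

(ii) Suppose that $\kappa>0$, $h\to\infty$ and $hm/d=o(\min\{k,\,n/(mL^4)\})$. Consider those $\Theta\in\mathcal U(s,M)$ that have between $h/2$ and $2h$ hubs, all belonging to $\mathcal B(r)$. For every procedure, the supremum of $\mathrm{FDR}+\mathrm{FNR}$ over these $\Theta$ is at least $1-o(1)$.

By part (ii), tolerating a fixed proportion of false discoveries does not lower the threshold.

**Remark 5.4.** Take $k=\Delta\approx d^{0.4}$, $s=6k$ and $n\approx d^{0.41}$. The minimax error for one entry of $\Theta$ is then of order $sL/n=d^{-0.01+o(1)}$ [23]. The filter nevertheless certifies hubs whose edges have size $d^{-0.205+o(1)}$, with the optimal constant.

In the sparsity regime of [1], convex optimization suffices if asymptotic validity is acceptable. Compute the CLIME estimator [24] from the first $n_0$ rows with tuning parameter $L/\sqrt{n_0}$. Set to zero its entries of modulus below $L^{3/2}/\sqrt{n_0}$, and call the result $A$. Let $\mathbf V$ be the matrix of the remaining rows multiplied by $A$. For $i\ne j$, put
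$$Z^{(j)}_i=\frac{1+L^{-2}}{(A_{ii}-A_{ji}^2/A_{jj})^{1/2}}\Big(\frac{2A_{ji}}{A_{jj}}\|\mathbf V_j\|-\frac{\mathbf V_j^\top\mathbf V_i}{\|\mathbf V_j\|}\Big).$$

**Proposition 5.5 (A convex version).** Suppose in addition that $sL^4=o(\sqrt n)$, and let $r>r^*$. Consider $\Theta\in\mathcal U(s,M)$ whose rows have $\ell_1$ norm at most $M$. Uniformly over such $\Theta$, with probability tending to one, $\hat D(Z^{(j)})\le\deg(j)$ for all $j$, and $\hat D(Z^{(j)})\ge k$ for all $j\in\mathcal B(r)$.

## 6. Discussions

We have found the exact signal strength at which hubs become discoverable. It can be attained with no assumption beyond normality for validity, and with degrees far above $\sqrt n$.

The results are information-theoretic. Algorithm 1 involves exhaustive searches, and the factor $b$ was chosen for the proofs and not for moderate $d$. We do not know whether the threshold is attainable in polynomial time when $s\gg\sqrt n$, or whether it changes when $s^2\gg n\Delta$. We have no general closed form for $r^*$. The critical case $r=r^*$ and margins $\Delta=d^{o(1)}$ are not covered.

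## Appendix A. Proofs for hub selection

Symbols introduced within a proof are local to it. Except in A.1, $d$ is assumed to be large.

### A.1. Proof of Theorems 4.1 and 5.1

Consider a non-hub response. If $\bar\alpha(\mathbf X)>q/d$, it is never selected. Otherwise it is selected with probability at most $\bar\alpha(\mathbf X)\le q/d$. A union bound proves Theorem 4.1.

In a graphical model, condition on all columns except column $j$. That column then follows the linear model with
$$\beta_i=-\Theta_{ji}/\Theta_{jj},\qquad \sigma^2=1/\Theta_{jj}. \tag{A.1}$$
Since $\|\beta\|_0=\deg(j)$, the same argument applies. ∎

### A.2. Proof of Theorem 4.2

Let $k_0=\|\beta\|_0\le s$. Let $\xi'$ be the noise in the first block, and let $P_S$ be the projection onto the span of the columns of $\mathbf X'$ indexed by $S$. By chi-square tail bounds, with probability $1-e^{-cL^2}$,
$$\|P_S\xi'\|^2\le L^2|S|\ \text{ for all } S,\qquad \big|\,\|\xi'\|^2-n_0\big|\le L\sqrt{n_0}.$$
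Condition on such a $\xi'$. Then $\|\xi'\|^2-2sL^2\le n_0\hat\sigma^2/\sigma^2\le\|\xi'\|^2$, so $\hat\sigma/\sigma=1+o(L^{-2})$.

Put $h=\beta-\hat\beta$. The definition of $\hat\beta$ gives
$$\|\mathbf X'h\|^2+\hat\sigma^2L^3\|\hat\beta\|_0\le2\sigma L\|\mathbf X'h\|(\|\hat\beta\|_0+k_0)^{1/2}+\hat\sigma^2L^3k_0 .$$
The first term on the right is at most $\|\mathbf X'h\|^2/2+2\sigma^2L^2(\|\hat\beta\|_0+k_0)$. Hence $\|\mathbf X'h\|^2\le C\sigma^2L^3k_0$. By (D1), $\|h\|^2\le C\sigma^2L^5k_0/n$.

Given $\xi'$, the vector $Z$ is Gaussian. Its correlation matrix is $\mathbf U^\top\mathbf U$, its variances are $1+(2+o(1))L^{-2}$, and its means are
$$\mu_i=\frac{1+L^{-2}}{\hat\sigma}(\mathbf u_i^\top\mathbf X_i'')\beta_i+e_i,\qquad e=\frac{1+L^{-2}}{\hat\sigma}\mathbf Eh .$$
By (D3), $\|e_F\|^2\le CL^7sk_0/n=o(s)$ whenever $|F|\le2s$. It follows that fewer than $2s$ indices have $|e_i|>1/4$. Applying the same bound to the set of these indices gives
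$$\#\{i:|e_i|>1/4\}\le k_0sL^8/n=o(\Delta).$$
Together with (D2), this verifies the hypotheses of Theorem 3.2.

If $k_0<k$, then $|I|\le(k-1)(1+sL^8/n)$, and Theorem 3.2(i) gives $\chi=0$. This proves (i).

In case (ii), fix $r'\in(r^*,r)$. At least $m-o(\Delta)$ means have modulus at least $\sqrt{2r'L}$. Since $ksL^8/n=o(\min(k,\Delta))$, Theorem 3.2(ii) gives $\chi=1$. Finally, $\bar\alpha(\mathbf X)\le d^{-3}\le q/d$. ∎

### A.3. Proof of Theorem 5.2

Fix $j$. Let $\Sigma$ be the covariance matrix of $X_{-j}$, and let $\Omega=\Sigma^{-1}$. Then
$$\Omega=\Theta_{-j,-j}-\Theta_{-j,j}\Theta_{j,-j}/\Theta_{jj}.$$
Its eigenvalues lie in $[1/M,M]$, each row has at most $2s$ nonzero off-diagonal entries, and $\Omega_{ii}\le\Theta_{ii}$.

Consider the subspaces spanned by at most $2s+1$ coordinate vectors and at most $2s$ columns of $\Omega$. There are at most $d^{5s}$ of them. Let $\hat\Sigma$ be the sample covariance of either block, with $N\in\{n_0,n_1\}$ rows. By Gaussian covariance concentration and a union bound, with probability at least $1-d^{-3}$,
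$$|\gamma^\top(\hat\Sigma-\Sigma)\gamma'|\le C\sqrt{sL/N}\,\|\gamma\|\|\gamma'\| \tag{A.2}$$
for all $\gamma,\gamma'$ that lie in a common such subspace.

On this event (D1) holds. Take $\mathbf u_i=\mathbf X''\Omega_i/\|\mathbf X''\Omega_i\|$, and put $\eta=\sqrt{sL/n}=o(1/L)$. By (A.2), $\|\mathbf X''\Omega_i\|^2=n_1\Omega_{ii}(1+O(\eta))$ and $\|\mathbf U_F\|\le C$. Also $\|(\Omega\hat\Sigma-\mathrm I)_{F,S}\|\le C\eta$, which gives $\|\mathbf E_{F,S}\|\le C\sqrt{sL}$. So (D2) and (D3) hold.

The population regression of coordinate $i$ on the other coordinates of $X_{-j}$ is $2s$-sparse and has residual variance $1/\Omega_{ii}$. Hence both $\mathbf u_i^\top\mathbf X_i''$ and the minimum in (D4) equal $\sqrt{n_1/\Omega_{ii}}\,(1+O(\eta))$. Thus the design is regular.

Whichever $\mathbf U$ the filter uses, (D4) now gives $\mathbf u_i^\top\mathbf X''_i\ge(1-o(1))\sqrt{n/\Theta_{ii}}$. By (A.1),
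$$\frac{|\mathbf u_i^\top\mathbf X_i''\beta_i|}{\sigma}\ge(1-o(1))\sqrt n\,\frac{|\Theta_{ji}|}{\sqrt{\Theta_{jj}\Theta_{ii}}}.$$
Apply Theorem 4.2 with some $r'\in(r^*,r)$, and take a union bound over $j\in\mathcal B(r)$. ∎

### A.4. Proof of Theorem 5.3

Choose $a<a^*$ and $c>0$ with $a^2/(1+c)>r$. For (i), put $N=1$ and $u=0$. For (ii), choose $N$ with $N/h\to\infty$ that satisfies the same growth condition as $h$, and put $u=C(Nm/d+L)$. In both cases,
$$N=o(d),\qquad u+1<k,\qquad (u+1)mL^4=o(n).$$

Let $V=\{1,\dots,N\}$ and $d'=d-N$. Given $\mathcal H\subseteq V$, form a $d'\times N$ matrix $B$ with independent columns $B_j=\mu^{(j)}/\sqrt{(1+c)n}$. Here $\mu^{(j)}\sim\Pi_1$ for $j\in\mathcal H$ and $\mu^{(j)}\sim\Pi_0$ otherwise, with the priors of Theorem 3.3. Put
$$\Theta=\begin{pmatrix}\mathrm I+\mathrm{diag}(B^\top B)&-B^\top\\-B&\mathrm I\end{pmatrix}.$$

The entries of a row of $B$ are independent, and each is nonzero with probability at most $3m/d'$. In case (ii), a Chernoff bound shows that, with probability $1-o(1)$, every row has at most $u$ nonzero entries. If some row has more than $u+1$, we replace $\Theta$ by the identity.

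Otherwise $\|B\|^2\le3m(u+1)L^2/n\to0$, so $\Theta\in\mathcal U(s,M)$. Its set of hubs is exactly $\mathcal H$, and $\mathcal H=\mathcal B(r)$. The vector $X_V$ has precision matrix $\mathrm I+\mathrm{diag}(B^\top B)-B^\top B$. Given $X_V$, the other coordinates have law $N(BX_V,\mathrm I)$.

*The status of one node is not detectable.* Fix $j\in V$. Let $B^0$ be $B$ with column $j$ set to zero, and condition on a $B^0$ with at most $u$ nonzero entries in each row. Replace the law of the $n$ copies of $X_V$ by their law under $B^0$. The Kullback–Leibler cost is at most $Cn\|(B^0)^\top B_j\|^2$. By sign invariance, its expectation is at most
$$Cn\,(uL^2/n)(3mL^2/n)=o(1).$$

In the modified model, the data $\mathbf X_V$ are independent of $B_j$, and $\mathbf X_j\sim N(0,\mathrm I_n)$. Given $\mathbf X_V$, a sufficient statistic for $B_j$ has law $N(\tau\mu^{(j)},\mathrm I)$, where $\tau=\|\mathbf X_j\|/\sqrt{(1+c)n}$. With probability $1-o(1)$ we have $\tau\le1$. The statistic can then be generated from $\mu^{(j)}+\xi$ by scaling and adding noise. By Theorem 3.3, the laws of the data given $j\in\mathcal H$ and given $j\notin\mathcal H$ are at total variation distance at most some $\eta_d\to0$.

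*Part (i).* If $\mathcal H=\emptyset$, the probability of selecting node 1 is at most the FDR. If $\mathcal H=\{1\}$, it equals $1-\mathrm{FNR}$. Averaged over the priors, these two probabilities differ by at most $\eta_d$.

*Part (ii).* Put each $j\in V$ in $\mathcal H$ independently with probability $\rho=h/N$. Then $|\mathcal H|/h\to1$ in probability. Let $S'=\hat S$ if $|\hat S|\le h/\sqrt\rho$, and $S'=\emptyset$ otherwise. Then
$$\mathbb E|S'\cap\mathcal H|\le\rho\sum_{j\in V}\{\mathbb P(j\in S')+\eta_d\}\le h(\sqrt\rho+\eta_d)=o(h).$$
So, with probability $1-o(1)$, one of two things happens. Either $|\hat S|>h/\sqrt\rho$ and almost all discoveries are false, or almost all hubs are missed. The prior average of $\mathrm{FDR}+\mathrm{FNR}$ is therefore at least $1-o(1)$. The prior gives probability $1-o(1)$ to the stated class. ∎

### A.5. Proof of Proposition 5.5

Write $\|\Theta\|_1$ for the largest $\ell_1$ norm of a row. By [24, Theorem 6], CLIME with tuning parameter $\lambda\ge\|\Theta\|_1\|\hat\Sigma-\Theta^{-1}\|_{\max}$ has entrywise error at most $4\|\Theta\|_1\lambda$. Put $\eta=L^2/\sqrt n$. With probability $1-o(1)$, the support of $A$ is contained in that of $\Theta$, and $\|A-\Theta\|_{\max}\le C\eta$. Condition on such an $A$.

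The rows of $\mathbf V$ have covariance
$$\Gamma=A\Theta^{-1}A=2A-\Theta+E,\qquad E=(A-\Theta)\Theta^{-1}(A-\Theta).$$
Here $\|E\|_{\max}\le Cs\eta^2=o(n^{-1/2})$, and $\|A-\Theta\|+\|\Gamma-\Theta\|\le Cs\eta=o(L^{-2})$.

Given $\mathbf V_j$, the bracketed terms in $Z^{(j)}$ are jointly Gaussian with covariances $\Gamma_{ii'}-\Gamma_{ji}\Gamma_{ji'}/\Gamma_{jj}$. So $Z^{(j)}$ has variances $1+(2+o(1))L^{-2}$ and a correlation matrix of bounded norm. The mean of the $i$th bracketed term is $\|\mathbf V_j\|$ times
$$\frac{2A_{ji}}{A_{jj}}-\frac{\Gamma_{ji}}{\Gamma_{jj}}=\frac{\Theta_{ji}-E_{ji}}{\Gamma_{jj}}+2A_{ji}\Big(\frac1{A_{jj}}-\frac1{\Gamma_{jj}}\Big)=(1+o(1))\frac{\Theta_{ji}}{\Theta_{jj}}+o(n^{-1/2}).$$
With probability $1-o(1)$, we have $\|\mathbf V_j\|^2=(1+o(1))n\Theta_{jj}$ for all $j$. Then $Z_i^{(j)}$ has mean $o(1)$ at non-edges. At the edges counted in $\mathcal B(r)$, its mean has modulus at least $(1-o(1))\sqrt{2rL}$. Theorem 3.2 and a union bound complete the proof. ∎

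## Appendix B. Proofs for counting Gaussian means

We use three published results.

- **(T1)** [25, Theorem 1]. If $Z$ is Gaussian with correlation matrix $R\preceq P\,\mathrm I$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i\{\mathbb Ef_i(Z_i)^P\}^{1/P}$ for all measurable $f_i\ge0$.
- **(T2)** [26, Theorem 1]. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(z_0)>-\infty$, there is an entire $F$ with $F(z_0)=e^{\varphi(z_0)/2}$ and $\iint|F|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C$, where $C$ is absolute.
- **(T3)** Platonov's local limit theorem; see [27]. If $S$ is a sum of independent Bernoulli variables with variance $\sigma^2$, then $|\sigma\mathbb P(S=j)-\phi((j-\mathbb ES)/\sigma)|\le C/\sigma$ for all integers $j$, where $C$ is absolute.

### B.1. Proof of Theorem 3.2

Let $\pi^*$ be the sum over $i\in I$ of the laws of $|\mu_i+(\mathrm{Var}\,Z_i-1)^{1/2}\xi|$. Its mass is $|I|$. By Lemma B.1, with probability at least $1-d^{-4}$, some pair $(\pi^*,\omega)$ fits. This proves (i).

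For (ii), fix $a\in(a^*,\sqrt r)$. Since $\mathrm{Var}\,Z_i-1\le3L^{-2}$, we have $\pi^*([aT,\infty))\ge k+2\Delta/3$. By Lemma B.3, every pair that fits has $\|\pi\|>k+\min(k,\Delta)/3$. ∎

### B.2. Ancillary lemmas for Theorem 3.2

**Lemma B.1.** With probability at least $1-d^{-4}$, there is an $\omega$ such that $(\pi^*,\omega)$ fits.

*Proof.* Put $x_i(t)=1(|Z_i|>t)-\mathbb P(|\xi|>t)$ and $\ell=\lceil\sqrt L\rceil$.

*Step 1: coordinates in $I$.* The variable $S(t)=\sum_{i\in I}x_i(t)-N_{\pi^*}(t)$ is centered. The function $\Lambda_{\pi^*}$ is the sum of the densities of $|Z_i|$ over $i\in I$. Since $\mathbb P(\xi>u)\le\sqrt{\pi/2}\,\phi(u)$ for $u\ge0$, we have
$$V(t):=\sum_{i\in I}\mathrm{Var}\,x_i(t)\le6\Lambda_{\pi^*}(t).$$
By (T1) with $P=L$, we get $\mathbb Ee^{uS(t)}\le e^{Lu^2V(t)}$ for $|u|\le1/L$. Hence $\{\mathbb ES(t)^{2\ell}\}^{1/2\ell}\le C\ell L\sqrt{V(t)+1}$. By Minkowski's inequality,
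$$Y_1=\Big(\int_0^L\frac{S^2}{\Lambda_{\pi^*}+w_0}\Big)^{1/2}\quad\text{satisfies}\quad(\mathbb EY_1^{2\ell})^{1/2\ell}\le CL^2 .$$

*Step 2: the other coordinates.* Let $\mathcal H$ be the space of square integrable functions on $[0,L]$ for the measure $dt/w_0(t)$. Define
$$\|x\|_*^2=\min_{h}\Big\{d^{-2}\int_{-1}^1h^2+\Big\|x-\int_{-1}^1Q_\mu h(\mu)\,d\mu\Big\|_{\mathcal H}^2\Big\}.$$
This is a quotient of a Hilbert norm, so it comes from an inner product. Also $\|x_i\|_*\le\|x_i\|_{\mathcal H}\le\sqrt L$. We claim that
$$Y_2=\Big\|\sum_{i\notin I}x_i\Big\|_*\quad\text{satisfies}\quad(\mathbb EY_2^{2\ell})^{1/2\ell}\le e^{C\sqrt L}. \tag{B.1}$$

Since $\|R_{FF}\|\le L$ for $|F|\le 2s$, each row of $R$ has at most $L^8$ entries of modulus greater than $L^{-3}$. Greedy colouring splits the indices outside $I$ into at most $L^8+1$ classes, within which all correlations have modulus at most $L^{-3}$. It suffices to prove (B.1) for one class.

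The covariance matrix of at most $2\ell$ distinct coordinates in a class is at least $(1+L^{-2}/2)\mathrm I$, by diagonal dominance. For these coordinates we may therefore write
$$Z_i=W_i+\zeta_i+\xi_i .$$
Here $\zeta_i\sim N(0,L^{-2}/2)$ and $\xi_i\sim N(0,1)$ are independent of each other and of the Gaussian vector $W$. The $W_i$ have means in $[-1/4,1/4]$ and variances at most $3L^{-2}$. So all $|W_i|\le1/2$, except with probability $e^{-cL^2}$.

Given such a $W$, the $x_i$ are independent, and
$$\|\mathbb E(x_i\mid W)\|_*\le CL/d,\qquad \mathbb E(\|x_i\|_*^j\mid W)\le e^{Cj\sqrt L}/d\quad(j\ge2).$$
For the first bound, take $h$ to be the density of $W_i+\zeta_i$ restricted to $[-1,1]$. The omitted mass is $e^{-cL^2}$. For the second bound, use $\|x_i\|_{\mathcal H}\le\sqrt L$ and $d\,\mathbb P(|1+\xi|>t)\le e^{C\sqrt L}w_0(t)$.

Expand $\|\sum x_i\|_*^{2\ell}$ into products of $\ell$ inner products. In each term, condition on the corresponding $W$, integrate out the indices that occur once, and bound each inner product by the product of the norms. A term with $u$ distinct indices has expectation at most $e^{C\ell\sqrt L}d^{-u}+L^\ell e^{-cL^2}$. There are at most $(2\ell)^{2\ell}d^u$ such terms. Summing over $u\le2\ell$ proves (B.1).

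*Step 3.* By Markov's inequality,
$$\mathbb P(Y_1+Y_2>b/2)\le(e^{C\sqrt L}/b)^{2\ell}\le d^{-4}.$$
Outside this event, let $h$ attain the minimum that defines $Y_2$, and let $\omega$ be the image of $h(\mu)d\mu$ under $\mu\mapsto|\mu|$. Then $\|\omega\|\le\sqrt2\,dY_2\le bd$. The left side of (2.1) is at most $(Y_1+Y_2)^2$. ∎

In the next two lemmas, $a>a^*$ is fixed, $\theta=aT$, $H=L^{2/5}$, and
$$w(t)=de^{-t^2/2}+d^\nu+d^\kappa e^{-(\theta-t)_+^2/2}.$$

**Lemma B.2.** There is an $\epsilon>0$ with the following property. For large $d$ there is a function $p$ on $[0,\infty)$ such that $g(\mu)=\int_0^\infty pQ_\mu\,dt$ is nondecreasing on $[0,\infty)$ and
$$g(0)=0,\quad g(1)\le d^{-2},\quad g(\theta)=1,\quad g(\infty)\le1+d^{\delta-\kappa-\epsilon},\quad g'\le g(\infty)/H,$$
$$p(t)^2\le d^{2\delta-2\epsilon}e^{-\epsilon t^2}/w(t).$$

*Proof.* Take an admissible $a_0<a$, with its $v$ and $x_0$. By (O1), $x_0\ne0$, and by reflection we may assume $x_0>0$. Put $\lambda=\sqrt{a/a_0}$, $a_1=\lambda a_0<a$ and $x_1=\lambda x_0$. Note that $\psi_{a_0}(x/\lambda)\le\psi_a(x)$. For small $\tau,\epsilon>0$, the subharmonic function $u(z)=v(z/\lambda)-\tau\,\mathrm{Re}\,z^2$ therefore satisfies
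$$u(z)\le y^2+\psi_a(x)-\tau|z|^2,\qquad u(x)\le-\kappa-\tau x^2\ \ (|x|\ge a_1),\qquad u(x_1)\ge-\delta+3\epsilon .$$

Apply (T2) with $\varphi=Lu$ and $z_0=x_1$. The mean value inequality on discs of radius $1/L$ gives
$$|F(z)|^2\le CL^2(1+|z|)^4\max_{|z'-z|\le1/L}d^{u(z')}.$$
Hence, uniformly,
$$\log_d|F(z)|^2\le y^2+\psi_a(x)-c|z|^2+o(1),\qquad \log_d|F(x)|^2\le-\kappa-cx^2+o(1)\ \ (|x|\ge a_1). \tag{B.2}$$
For large $|x|$, the second bound follows from the first. For bounded $|x|$, it follows from the upper semicontinuity of $u$.

Let $\ell$ be an odd integer asymptotic to $L/\sqrt{\log L}$, and put
$$G(z)=z^\ell\big\{F(z)\overline{F(\bar z)}+F(-z)\overline{F(-\bar z)}\big\}.$$
This function is entire, odd, and nonnegative on $[0,\infty)$. Since $\ell=o(L)$, the bounds (B.2) hold with $|G|$ in place of $|F|^2$, and $G(x_1)\ge d^{-\delta+3\epsilon-o(1)}$. The factor $z^\ell$ gives $G\le d^{-4}$ on $[0,2H/T]$.

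We have $|G|\le d^C$ on $|z|\le2a_1$. So on $[0,a_1]$, the function $G$ is within $1/d$ of a Taylor polynomial of degree $O(L)$. By Markov's inequality for polynomials, this polynomial exceeds half its maximum on an interval of length $c/L^2$. Thus $\int_0^{a_1}G\ge d^{-\delta+3\epsilon-o(1)}$.

Define
$$\gamma(\mu)=\frac1{2H}\int_{-H}^HG\Big(\frac{\mu+h}T\Big)dh,\qquad J=\int_0^\theta\gamma,\qquad g(\mu)=J^{-1}\int_0^\mu\gamma .$$
For $\mu\ge0$, oddness gives $\gamma(\mu)=(2H)^{-1}\int_{|\mu-H|}^{\mu+H}G(h/T)\,dh\ge0$. It follows that
$$J\ge\int_H^{\theta-H}G(h/T)\,dh\ge d^{-\delta+2\epsilon},\qquad 2H\gamma(\mu)\le\int_0^\infty G(h/T)\,dh\le Jg(\infty)+Hd^{-4}.$$
Also $\gamma\le d^{-4}$ on $[0,1]$, and $\int_\theta^\infty\gamma\lesssim d^{-\kappa}$ by (B.2). These bounds give all the claims about $g$.

It remains to represent $g$. Put $p(t)=J^{-1}\mathbb E\gamma(t+\mathrm i\xi)$, which is real and odd. The function $|\gamma(Tz)|$ satisfies the first bound in (B.2), and this justifies the contour shifts below. On the Fourier side, $\hat p(u)=J^{-1}e^{u^2/2}\hat\gamma(u)$, so $p*\phi=g'$. With $f(t)=\int_0^{|t|}p$, we obtain
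$$g(\mu)=\mathbb Ef(\mu+\xi)-\mathbb Ef(\xi)=\int_0^\infty pQ_\mu\,dt .$$
For every real $\mu$,
$$|p(t)|=\frac1{J\sqrt{2\pi}}\Big|\int\gamma(\mu+\mathrm i\eta)\,e^{(\mu+\mathrm i\eta-t)^2/2}d\eta\Big|\lesssim d^{\delta-2\epsilon+\psi_a(\mu/T)}e^{(\mu-t)^2/2-c\mu^2}.$$
Take in turn $\mu=t/2$, $\mu=t$ and $\mu=t+(\theta-t)_+/2$. These choices give the required bound with the first, second and third term of $w$ respectively, after decreasing $\epsilon$. ∎

**Lemma B.3.** For large $d$, no two pairs $(\pi_0,\omega_0)$ and $(\pi_1,\omega_1)$ that fit the same $\hat N$ satisfy
$$\|\pi_0\|\le k+\min(k,\Delta)/3\qquad\text{and}\qquad\pi_1([\theta,\infty))\ge k+2\Delta/3 .$$

*Proof.* Suppose that they do. Put $\Lambda_i=\Lambda_{\pi_i}$, $W=\Lambda_0+\Lambda_1+w_0$ and $E=N_{\pi_1+\omega_1}-N_{\pi_0+\omega_0}$. Then $\int_0^LE^2/W\le4b^2$, and $|E|\le4bd$ everywhere.

Let $D=\int g\,d(\pi_1-\pi_0)$, with $g$ from Lemma B.2. Since $(g(\infty)-1)\|\pi_0\|=o(\Delta)$,
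$$D\ge\pi_1([\theta,\infty))-\|\pi_0\|-o(\Delta)+\int_{[0,\theta)}g\,d\pi_1+\int_{[0,\theta)}(1-g)\,d\pi_0 . \tag{B.3}$$
Thus $D\ge\Delta/4$, both integrals in (B.3) are at most $D$, and $\pi_1([\theta,\infty))\le2k+2D$.

On the other hand, $\int g\,d\omega_i=o(1)$ and $\int_{L/2}^\infty|pE|=o(1)$. By the Cauchy–Schwarz inequality,
$$D=\int_0^{L/2}pE+o(1)\le2b\Big(\int_0^{L/2}p^2W\Big)^{1/2}+o(1).$$
We shall prove that
$$W\lesssim wD/\Delta\quad\text{on }[0,L/2]. \tag{B.4}$$
This gives $D\lesssim1+d^{\delta-\epsilon}\sqrt{D/\Delta}$, which contradicts $D\ge\Delta/4$.

*The intensities vary slowly.* Let $t,t'\ge0$ with $|t-t'|\le h$, where $1\le h\le H$. Treating separately the Gaussian terms centred more than $3\sqrt L$ from $t$, we get
$$\Lambda_i(t')\le e^{Ch\sqrt L}\Lambda_i(t)+1. \tag{B.5}$$
The same bound holds for $w_0$ and $w$. Note that $e^{CH\sqrt L}=d^{o(1)}$.

*The two intensities are comparable.* Differentiation gives $|E'+\Lambda_1-\Lambda_0|\le be^{C\sqrt L}w_0$. For $t\le L-3$, choose $t_1\in[t,t+1]$ and $t_2\in[t+2,t+3]$ with $E(t_i)^2\le4b^2W(t_i)$. Integrating over $[t_1,t_2]$ and using (B.5), we obtain
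$$\Lambda_1(t)\le e^{C\sqrt L}\{\Lambda_0(t)+bw_0(t)+b\sqrt{W(t)}\}.$$
This inequality and its symmetric counterpart imply
$$\Lambda_1\le b^3(\Lambda_0+w_0),\qquad\Lambda_0\le b^3(\Lambda_1+w_0)\qquad\text{on }[0,L-3]. \tag{B.6}$$
If $\delta\ge\kappa$, then $\Lambda_0\le2k\lesssim d^\nu$, and (B.4) follows.

*The case $\delta<\kappa$.* Now $g'\le2/H$. Choose $t_-<t_+<\theta$ with $g(t_-)=1/4$ and $g(t_+)=3/4$, so that $t_+-t_-\ge H/4$. By (B.3), $\pi_0([0,t_+])\le4D$ and $\pi_1([t_-,\theta))\le4D$. Put
$$\alpha_0=\int_{(t_+,\infty)}K_\mu\,d\pi_0,\qquad\alpha_1=\int_{[0,t_-)}K_\mu\,d\pi_1,\qquad\bar w(t)=w_0(t)+6D+2ke^{-(\theta-t)_+^2/2}.$$
Then $\Lambda_i+w_0\le\alpha_i+\bar w$. Also $\bar w\lesssim wD/\Delta$, because $\nu=\delta$. By (B.6), $\alpha_i\le b^3(\alpha_{1-i}+\bar w)$.

For $t,\mu\ge0$, we have $\phi(t-\mu)\le K_\mu(t)\le2\phi(t-\mu)$. The measures that define $\alpha_0$ and $\alpha_1$ are separated by $H/4$, so
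$$\alpha_0(t)\,\alpha_1(t+H)\le4e^{-H^2/4}\,\alpha_0(t+H)\,\alpha_1(t).$$
Let $t\le L/2$, and suppose that $\min(\alpha_0,\alpha_1)\ge\bar w$ at both $t$ and $t+H$. Then $\alpha_i\le2b^3\alpha_{1-i}$ at both points, and so $1\le16b^6e^{-H^2/4}$. This is false, since $H^2=L^{4/5}$ and $\log b=L^{3/4}$.

Hence $\min(\alpha_0,\alpha_1)<\bar w$ at one of the two points, and $W\lesssim\bar w$ there. By (B.5), the bound (B.4) holds at $t$. ∎

### B.3. Proof of Theorem 3.3

Put $\theta=aT$. Write $\boldsymbol\delta_\mu$ for a point mass and $\phi_\mu=\phi(\cdot-\mu)$. Let
$$w^{(0)}(t)=de^{-t^2/2}+d^\nu,\qquad w^{(1)}(t)=d^\kappa e^{-(\theta-|t|)_+^2/2}+d^\nu .$$
By Lemma B.5, there are constants $\alpha,c>0$ and a decomposition
$$2\Delta(\phi_0-\phi_\theta)=\sigma*\phi+e_0+e_1. \tag{B.7}$$
Here $\sigma$ is a signed measure on $\{|\mu|\ge\theta\}$ with total mass zero and $\int e^{\alpha\mu^2}d|\sigma|\le d^{\kappa-c}$. The functions $e_i$ have integral zero and satisfy $|e_i|\le d^{-c}e^{-\alpha t^2}\sqrt{w^{(i)}}$.

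Let $G=N(0,1/\alpha)$, and let $G_\theta$ be the law of $\pm(\theta+|\xi|/\sqrt\alpha)$ with a fair sign. Put $k_0=\min(k,\Delta)/L^2$. Put $k_1=k/L$ if $\delta>\kappa$, and $k_1=\lfloor k-\min(k,\Delta)/2\rfloor$ otherwise. Define the nonnegative measures
$$A_0=(d'-k_1-k_0)\boldsymbol\delta_0+k_0G,\qquad A_1=k_0G+L|\sigma|+(k_1-k_0-L\|\sigma\|)\frac{G_\theta+\boldsymbol\delta_\theta}2,$$
$$\tilde A_0=A_0-2\Delta\boldsymbol\delta_0,\qquad\tilde A_1=A_1+2\Delta\boldsymbol\delta_\theta+\sigma .$$
Let $\lambda_i=A_i*\phi$ and $\tilde\lambda_i=\tilde A_i*\phi$. By (B.7),
$$\tilde\lambda_0+\tilde\lambda_1=(\lambda_0-e_0)+(\lambda_1-e_1).$$
We have $G*\phi\ge ce^{-\alpha t^2}$. Integrating over $|\mu|\in[\max(|t|,\theta),\max(|t|,\theta)+1]$ gives $G_\theta*\phi\gtrsim e^{-\alpha t^2-(\theta-|t|)_+^2/2}$. Hence $\lambda_i\gtrsim e^{-\alpha t^2}w^{(i)}$. Since $w^{(i)}\ge1$, it follows that
$$\sup|e_i|/\lambda_i\to0,\qquad\int e_i^2/\lambda_i\to0 . \tag{B.8}$$

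*Case $\delta\ge\kappa$.* Draw the means independently, from $(A_0+A_1)/d'$ under the null and from $(\tilde A_0+\tilde A_1)/d'$ under the alternative. The chi-square divergence between the two laws of $\mu+\xi$ is at most
$$\exp\Big\{\int\frac{(e_0+e_1)^2}{\lambda_0+\lambda_1}\Big\}-1=o(1).$$
Under the null, the number of nonzero means is binomial with expectation $k_0+k_1$. It is less than $k$ with probability $1-o(1)$. This follows from Markov's inequality if $\delta>\kappa$, and from Chebyshev's inequality if $\delta=\kappa$. Under the alternative, the number of means with $|\mu_i|\ge\theta$ has expectation at least $k_1-k_0+2\Delta\ge k+5\Delta/4$. Its standard deviation is $o(\Delta)$.

*Case $\delta<\kappa$.* Under the null, draw $\|A_i\|$ means from $A_i/\|A_i\|$ for $i=0,1$, and shuffle them. Under the alternative, do the same with $\tilde A_i$. The null has $k_1+O_P(k_0)$ nonzero means. The alternative has at least $k_1+2\Delta-O_P(k_0)$ means of modulus at least $\theta$.

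By (B.8) and the same chi-square bound, replacing $\lambda_i$ by $\lambda_i-e_i$ changes the null law of the observations by $o(1)$ in total variation. Next,
$$\tilde\lambda_1-(\lambda_1-e_1)=2\Delta\phi_\theta+\sigma*\phi+e_1=2\Delta\phi_0-e_0 .$$
The middle expression is uniformly $o(\lambda_1)$, because $\Delta=o(k_1)$ and $A_1\ge L|\sigma|$. The last expression is uniformly $o(\lambda_0)$. Also $\int\min(\lambda_0,\lambda_1)\ge k_0\to\infty$. Lemma B.6 shows that the total variation distance tends to zero.

In both cases, with probability $1-o(1)$, the counts are as required, at most $3m$ means are nonzero, and all means lie in $[-L,L]$. Condition on these events. Finally, multiply the coordinates by independent random signs, which cannot increase the total variation distance. ∎

### B.4. Ancillary lemmas for Theorem 3.3

**Lemma B.4.** Let $0<a<a^*$. For sufficiently small $\epsilon>0$, no subharmonic $v$ has both of the following properties.

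- It satisfies (O1) and (O2) with $\epsilon(1+|z|^2)$ added to their right sides.
- It satisfies $v(x_0)\ge-\delta-\epsilon$ for some $x_0\in[-a,a]$.

*Proof.* Suppose that $v$ has both properties. Choose $\lambda>1$ with $a'=\lambda^2a<a^*$, and put $x_1=\lambda x_0$. We have $\psi_a(x_0)\ge-\delta-C\epsilon$, so $x_0$ is bounded away from zero. Checking each of the three terms gives $\psi_{a'}(x_1)\ge-\delta+3c$, where $c>0$ does not depend on the small number $\epsilon$. Also $|x_1|\le\lambda a<a'$.

Let $v_1(z)=-\delta+c-C_1\mathrm{Re}(z-x_1)^2$. The function $\psi_{a'}$ is bounded and Lipschitz. So, for large $C_1$ and small $c_1$, both independent of $\epsilon$,
$$v_1(z)\le C_1y^2+\psi_{a'}(x)-c_1(1+x^2),\qquad v_1(x)\le-\kappa-c_1(1+x^2)\quad(|x|\ge a').$$
Fix $\tau\in(0,1)$ with $\lambda^{-2}+\tau C_1<1$. Recall that $\psi_a(x/\lambda)\le\psi_{a'}(x)$. For small $\epsilon$, the function $(1-\tau)v(z/\lambda)+\tau v_1(z)$ therefore satisfies (O1) and (O2) for $a'$. Its value at $x_1$ is at least $-\delta-\epsilon+\tau c>-\delta$. So $a'$ is admissible, a contradiction. ∎

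**Lemma B.5.** Let $0<a<a^*$. There are $\alpha,c>0$ for which the decomposition (B.7), with the properties stated after it, exists for all large $d$.

*Proof.* Fix $a'\in(a,a^*)$, and let $\epsilon$ be given by Lemma B.4 for $a'$. Put $\varpi_i=e^{-\alpha t^2}\sqrt{w^{(i)}}$. Let $\mathcal K$ be the set of functions $\sigma*\phi+e_0+e_1$ whose parts have the stated properties with $c=0$.

The set $\mathcal K$ is convex and contains $0$. It is weakly compact in the space of integrable functions, because the measures $\sigma$ are bounded and tight and the $e_i$ are dominated. It suffices to show that $d^{\delta+\epsilon/2}(\phi_0-\phi_\theta)\in\mathcal K$, for then we may take $c=\epsilon/4$.

Suppose not. By the Hahn–Banach theorem, there is a bounded $f$ with $\sup_{\kappa'\in\mathcal K}\int f\kappa'\le1$ such that the entire function $g=f*\phi$ satisfies
$$g(0)-g(\theta)>d^{-\delta-\epsilon/2}.$$
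Testing against measures $\sigma$ with two atoms gives
$$|g(\mu)-g(\mu')|\le d^{-\kappa}(e^{\alpha\mu^2}+e^{\alpha\mu'^2})\qquad(|\mu|,|\mu'|\ge\theta). \tag{B.9}$$
Let $c_i$ be a median of $f$ for the weight $\varpi_i$. Test against $e_i=\varpi_i\,\mathrm{sign}(f-c_i)$, adjusted on $\{f=c_i\}$ to have integral zero. This gives $\int|f-c_i|\varpi_i\le1$. Therefore
$$|g(Tz)-c_i|\le\sup_t\frac{|\phi(Tz-Tt)|}{\varpi_i(Tt)}.$$

Let $(S,N)$ be $(\{0\},1)$ or $(\mathbb R,\nu)$ when $i=0$, and $(\{|x|\ge a\},\kappa)$ when $i=1$. For $\alpha\le1/16$, we obtain
$$\begin{aligned}\log_d|g(Tz)-c_i|&\le y^2-\frac N2+\sup_t\Big\{\frac{\mathrm{dist}(t,S)^2}2+2\alpha t^2-(t-x)^2\Big\}\\&\le y^2-\frac N2+\mathrm{dist}(x,S)^2+C\alpha(1+x^2).\end{aligned} \tag{B.10}$$
The last step uses $\mathrm{dist}(t,S)\le\mathrm{dist}(x,S)+|t-x|$, and $C$ depends only on $a$.

Put $h=\theta/\lceil\theta\rceil$ and $v(z)=\log_d|g(Tz+h)-g(Tz)|$. This function is subharmonic. By (B.9) and (B.10), it satisfies (O1) and (O2) for $a'$, up to an error $(C\alpha+o(1))(1+|z|^2)$. Telescoping $g(\theta)-g(0)$ gives an $x_0\in[0,a]$ with $v(x_0)\ge-\delta-\epsilon$. For small $\alpha$, this contradicts Lemma B.4. ∎

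For positive functions $\lambda_0,\lambda_1$ with integer integrals, let $P[\lambda_0,\lambda_1]$ be the following law. Draw $\int\lambda_i$ independent points from the density proportional to $\lambda_i$, for $i=0,1$, and shuffle them.

**Lemma B.6.** Suppose that $\lambda_0+\lambda_1=\tilde\lambda_0+\tilde\lambda_1$, that $|\tilde\lambda_1-\lambda_1|\le o(1)\min(\lambda_0,\lambda_1)$ uniformly, and that $\int\min(\lambda_0,\lambda_1)\to\infty$. Then the total variation distance between $P=P[\lambda_0,\lambda_1]$ and $\tilde P=P[\tilde\lambda_0,\tilde\lambda_1]$ tends to zero.

*Proof.* Put $\lambda=\lambda_0+\lambda_1$, $d'=\int\lambda$, $j=\int\lambda_1$ and $\eta=\lambda_1/\lambda$. Let $Q$ be the law of $d'$ independent points $Z_i$ with density $\lambda/d'$. Give each point an independent Bernoulli label with mean $\eta(Z_i)$, and let $S$ be the sum of the labels. The law of $Z$ given $S=j$ is $P$. Hence
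$$\frac{dP}{dQ}=\frac{\mathbb P(S=j\mid Z)}{\mathbb P\{\mathrm{Bin}(d',j/d')=j\}},$$
and similarly for $\tilde P$. By Stirling's formula, the ratio of the two denominators tends to one.

Let $U=\sum\eta(Z_i)$ and $V=\sum\eta(Z_i)\{1-\eta(Z_i)\}$. Put $\bar V=\int\eta(1-\eta)\lambda$, which tends to infinity. Under $P$:

- $U$ has mean $j$ and variance at most $\int\eta^2\lambda_0+\int(1-\eta)^2\lambda_1=\bar V$.
- $V$ has mean $\bar V$ and variance at most $\bar V$.
- Since $|\tilde\eta-\eta|\le o(1)\eta(1-\eta)$, we have $\tilde V/V\to1$. For the same reason, $\tilde U-U$ has variance $o(\bar V)$. Its mean is $\tilde j-j$.

Thus $(j-U)/\sqrt V$ is bounded in probability and differs from $(\tilde j-\tilde U)/\sqrt{\tilde V}$ by $o_P(1)$. By (T3), $d\tilde P/dP\to1$ in $P$-probability. This implies the claim. ∎

## Appendix C. Proof of Proposition 3.1

### C.1. A necessary condition and part (a)

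Let $v$ and $x_0$ satisfy (O1)–(O3). The subharmonic function $v+\mathrm{Re}\,z^2$ is bounded above on vertical strips. By the three lines theorem, its supremum over $y$ is a convex function of $x$. Take a supporting line of slope $2t$ at $x_0$, and put $u=|x_0-t|$. Then $\psi_a(x)>-\delta+u^2-(x-t)^2$ for all $x$. Minimizing over $x$ gives
$$2u^2-2\delta<\min\{t^2-1,\ -\nu,\ (a-|t|)_+^2-\kappa\}. \tag{C.1}$$
The first and third terms give the lower bound in (b).

The first and second terms give $a\ge|t|-u\ge\sqrt{1-2\delta+2u^2}-u$, with $u^2\le\delta-\nu/2$. The right side decreases in $u$ until its minimum at $u^2=1/2-\delta$. Hence $a^*\ge\sqrt{1/2-\delta}$ in all cases, and
$$a^*\ge\sqrt{1-\nu}-\sqrt{\delta-\nu/2}\qquad\text{if }\delta\le(1+\nu)/4. \tag{C.2}$$
For $\kappa=0$, these are the lower bounds in (a). The matching upper bounds come from $v=(t^2-1)/2-\mathrm{Re}(z-t)^2$, with $t=\min(2a,1)$ and $x_0=\min(a,1)$.

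### C.2. The strict inequality in part (b)

Put $t=\sqrt{1-2\delta}$, $a=t+\sqrt{\kappa-\delta}$ and $v_0=-\delta-\mathrm{Re}(z-t)^2$. This function satisfies (O1). Its slack is $2(x-t/2)^2$ for the first term of $\psi_a$, and at least $c(1+x^2)$ for the other two terms.

Let $\omega=6/t$ and $\rho=e^{-\omega(a+1-t)}$. Consider the subharmonic function
$$h(z)=\log\frac{|1-\rho e^{\omega(z-t)}|}{1-\rho}+\frac{\rho\,\omega(x-t)}{1-\rho}.$$
It satisfies $h\le C(1+|x|)$ everywhere. For $x\le7t/12$, it satisfies $h\le-\rho/(2-2\rho)$. On the real half-line $x<a+1$, it is concave with maximum $h(t)=0$.

For small $\tau>0$, the function $v=v_0+\tau h$ therefore satisfies (O1) with a uniform positive slack, and $v(t)=-\delta$. For real $x\ge a$, we have $v_0(x)\le-\kappa-(x-a)^2$. So, for small $\eta>0$, we get $v(x)\le-\kappa-\eta^2$ for $x\ge a+\eta$. The same bound holds for $x\le-a+3\eta$, where $|x-t|\ge a+\eta$. Thus $v(z+2\eta)+\eta^3$ shows that $a-\eta$ is admissible.

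### C.3. The lower bounds in part (c)

Let $\delta=\kappa$ and $A=1/2-\kappa$. For $\zeta=\alpha+\mathrm i\beta$, define the harmonic function
$$U(\zeta)=\tfrac12\sin2\alpha\cosh2\beta-\alpha .$$
Recall that $|\cos\zeta|^2=\frac12(\cos2\alpha+\cosh2\beta)$.

Let $a$ be admissible. The corresponding $v$ attains its maximum over $\mathbb R$ at some $x_1$ with $|x_1|<a$, and this maximum exceeds $-\kappa$. We may assume $x_1\ge0$. Then $u=v-v(x_1)$ satisfies $u\le0$ on $\mathbb R$ and $u\le|z|^2-A$ on $\mathbb C$.

Put $R^2=4A/\pi$. The inequality $u(R\cos\zeta)\le R^2U(\zeta)$ holds on the lines $\alpha=0$ and $\alpha=\pi/4$. Between these lines, the difference of its two sides is at most $Ce^{2|\beta|}$. By the Phragmén–Lindelöf principle for a strip of width $\pi/4$, the inequality holds throughout the strip.

Taking $\beta=0$ gives $u<0$ on $[R/\sqrt2,R)$. On $[0,R/\sqrt2]$, we have $u\le x^2-A<0$. Since $u(x_1)=0$, it follows that $a>x_1\ge R$. Hence $r^*(\kappa,\kappa)\ge\frac2\pi(1-2\kappa)$.

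For $\kappa\ge1/4$, this bound exceeds $r^*(0,\kappa)=1/2-\kappa$. For $\kappa\le1/4$, use (C.2) and $\sqrt{1-\kappa}\ge1-0.54\kappa$ to get $a^*\ge\sqrt{1-\kappa}-\sqrt{\kappa/2}>1-\sqrt\kappa$.

### C.4. The limit in part (c)

Fix $\eta\in(0,0.01)$, and put $t=\sqrt{\pi/2}$. Define
$$F(z)=y^2-(t-x)_+^2 .$$
This function is subharmonic, and $F\le|z|^2-\pi/4$. On the open set $\mathcal R=\{\cos\zeta:0\le\alpha<2\pi/5\}$, define
$$G(\cos\zeta)=U(\zeta)+\eta\alpha-\frac{\eta}{100}\sin\frac{5\alpha}2\cosh\frac{5\beta}2 .$$
The function $G$ is continuous, vanishes on the ray $[1,\infty)$, and is harmonic off that ray. Put $u=\max(F,G)$ on $\mathcal R$, and $u=F$ elsewhere.

*The function $u$ is subharmonic.* On $\partial\mathcal R$,
$$G\le0.59\sinh^2\beta-0.95<0.90\sinh^2\beta-0.90\le F .$$
On the ray $[1,\infty)$, we have $u=0$. Near each point of $[1,t]$ we have $G\ge0$, because $G\ge\eta\alpha/4$ for small $\alpha$ when $\cosh\beta\le2$. Near each point of $(t,\infty)$ we have $F\ge0$. So the sub-mean inequality holds on the ray as well.

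The same bounds show that $u>0$ at real points just below $1$. Also $u\le0$ at all real $x$ with $|x|\ge1$.

*First upper bound.* With $\gamma=\pi/2-2\alpha\in[-\pi/2,\pi/2]$,
$$|\cos\zeta|^2-\frac\pi4-U(\zeta)\ge\frac12(1-\cos\gamma+\sin\gamma-\gamma)\ge0 .$$
Hence $u\le|z|^2-\pi/4+2\eta$.

*Second upper bound.* We have
$$G-y^2\le C+(\sin2\alpha-\sin^2\alpha)\sinh^2\beta-\frac\eta{100}\sin\frac{5\alpha}2\cosh\frac{5\beta}2 .$$
If $\alpha\ge\arctan2$, the coefficient of $\sinh^2\beta$ is nonpositive. Otherwise it is at most $C\sin(5\alpha/2)$, and the last term dominates for large $|\beta|$. So $u\le y^2+B_\eta$ for some finite $B_\eta$.

Now define $a$ by $a^2(\pi/4-2\eta)=1/2-\kappa$. The function $v(z)=a^2u(z/a)-\kappa$ satisfies (O1)–(O3) as soon as $a^2B_\eta\le\kappa/2$. This holds for $\kappa$ close to $1/2$. Thus
$$\limsup_{\kappa\uparrow1/2}\frac{r^*(\kappa,\kappa)}{1-2\kappa}\le\frac{2}{\pi-8\eta}.$$
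Letting $\eta\downarrow0$ completes the proof. ∎
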